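# The Sharp Noise Threshold for Multivariate Super-Resolution of Randomly Placed Point Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $n$ point sources on the $d$-dimensional torus from noisy Fourier coefficients of bandwidth $N$. The number $n$ is proportional to $N^d$, the positions are drawn from an arbitrary bounded density, and the amplitudes are real and slightly randomized. We prove that the worst-case reconstruction error at noise level $\epsilon$ equals $\min\{1,\epsilon e^{\gamma N}\}$ up to a factor $e^{o(N)}$, simultaneously for all $\epsilon$. Competing signals are off the grid and need not be separated. The exponent $\gamma$ comes from an obstacle problem for the complex Monge–Ampère operator, whose datum is $d+1$ times the density of the sources. For a single cluster with super-resolution factor $\mathrm{SRF}$, the threshold is $(c\cdot\mathrm{SRF})^{-((d+1)!\,n)^{1/d}}$, with $c$ between two positive constants.

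**MSC:** 94A12, 65T40, 15A18, 32W20, 60B20

## 1. Introduction

**Super-resolution problem.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. A signal $f=\sum_{j=1}^n a_j\delta_{x_j}$, with nodes $x_j\in\mathbb T^d$ and real amplitudes $a_j$, is observed through the samples
$$\hat f(\omega)=\sum_{j=1}^n a_je^{\imath\langle\omega,x_j\rangle},\qquad \omega\in\mathcal G_N:=\{-N,\dots,N\}^d,$$
which carry an error of size $\epsilon$. Both nodes and amplitudes are to be recovered. When the spacing $\Delta$ of the nodes is small, so that $\mathrm{SRF}=1/(N\Delta)$ is large, two questions arise. How small must the noise be for recovery to be possible, and by how much is it then amplified?

For $d=1$ these questions go back to Donoho [11]. Batenkov, Goldman and Yomdin [3] answered them off the grid: for a cluster of $n$ nodes the threshold is $\mathrm{SRF}^{1-2n}$ and the amplitude error is $\mathrm{SRF}^{2n-1}\epsilon$, up to constants depending on $n$. For $d>1$ the known min-max bounds have the same exponent [9, 16], because they must cover collinear nodes.

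**Geometry of the nodes.** Diab and Batenkov [8] showed that collinear clusters are far from typical. For a cluster in general position, the smallest singular value of the Vandermonde matrix $U=[e^{\imath\langle\omega,x_j\rangle}]$ decays with an exponent of about $(d!\,n)^{1/d}$, against $n-1$ on a line. Their experiments indicate a similar gain for the reconstruction error. The sequel [9] treats several clusters and leaves open the off-grid problem, for which it expects confluent Vandermonde matrices to be needed. Explicit bounds with exponents linear in the cluster size are given in [14, 15], and Poon and Peyré [17] relate multivariate clusters to Hermite interpolation.

Two gaps separate this spectral theory from the questions above. First, the sharp exponents hold for fixed $n$ as $\mathrm{SRF}\to\infty$, with unspecified constants. At fixed SRF and large $n$, those constants can affect the leading exponential rate. Such rates have been studied for univariate matrices [2, 21]. Second, a singular value describes one node set, whereas a competing signal may place its nodes anywhere, including in the worst geometry.

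**Contributions.** We close both gaps for randomly placed sources. Suppose that $n/|\mathcal G_N|\to\alpha<1/(d+1)$ and that the nodes are independent with law $\nu$. Theorem 3.1 states that the reconstruction error is
$$e^{o(N)}\min\{1,\epsilon e^{\gamma N}\},\qquad \gamma=\min\big\{\operatorname{osc}_{\mathbb T^d}\varphi:\ \mathrm{MA}(\varphi)\ge(d+1)\alpha\nu\big\},$$
where $\mathrm{MA}$ is the complex Monge–Ampère operator. Thus one number gives both the threshold and the amplification. The law $\nu$ may describe any number of clusters, with no separation between them. To our knowledge the exact rate is new even for $d=1$.

Theorem 3.2 evaluates $\gamma$ in two regimes. It vanishes exactly when the density of sources nowhere exceeds $1/(d+1)$ of the Nyquist density. For a single cluster,
$$e^{\gamma N}=(c\cdot \mathrm{SRF})^{((d+1)!\,n)^{1/d}},$$
with $c$ bounded above and below independently of $n$ and SRF. The exponent is $2n$ on the line and $\sqrt{6n}$ in the plane.

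The main difficulty is to exclude distant competitors all the way to the threshold. The usual argument, through the rank of a Toeplitz matrix, needs noise below $\sigma_{\min}(U)^2$, which gives $\sqrt{8n}$ in the plane. We show instead that a competitor to a random signal forces an approximate tangency, and then rule out that tangency by computing a determinant in two ways.

Several ideas are borrowed. The tangency is a metric form of the use of Terracini's lemma for identifiability [7], proved in the spirit of Yomdin's quantitative Sard theorem [23]. The multiplication matrices are those of ESPRIT [19]. The separate treatment of small subsets follows the idea of compressible vectors [20]. The spectral estimate is a metric and asymptotic analogue of the Alexander–Hirschowitz theorem [1], and rests on the equidistribution of Fekete points [5].

**Organization of the paper.** Section 2 contains definitions and the results we quote. Section 3 states the theorems. Section 4 treats confluent Vandermonde matrices. Sections 5 and 6 prove the upper and lower error bounds, and Section 7 evaluates the exponent. The obstacle problem and some elementary estimates are in the appendices.

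## 2. Preliminaries

Put $q=d+1$ and $D=(2N+1)^d$. Let $\mu_0$ be the uniform probability measure on $\mathbb T^d$, and $\mu_Q$ the one on a cube $Q$. Distances on $\mathbb T^d$ are wrap-around $\ell^\infty$ distances. The norm of $L^2(\mu_0)$ is $\|\cdot\|_2$; for a measure it refers to the density.

Let $\mathcal T_N$ be the space of trigonometric polynomials with frequencies in $\mathcal G_N$. For a linear functional $f$ we set $\|f\|_N=\sup\{|f(p)|:p\in\mathcal T_N,\ \|p\|_2\le1\}$. For a signal, this is the Euclidean norm of its samples. Using the maximum norm instead would not change our theorems.

**Definition 2.1 (Reconstruction error).** Fix $A>1$ and let $\mathcal P_n=([-2A,2A]\times\mathbb T^d)^n$. A point $\theta=(a_j,x_j)_j$ represents the signal $f_\theta=\sum a_j\delta_{x_j}$. Define
$$\operatorname{dist}(\theta,\theta')=\min_{\pi\in S_n}\max_j\big(|a_j-a'_{\pi(j)}|+\|x_j-x'_{\pi(j)}\|\big),$$
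$$E_N(\theta,\epsilon)=\sup\{\operatorname{dist}(\theta,\theta'):\theta'\in\mathcal P_n,\ \|f_\theta-f_{\theta'}\|_N\le\epsilon\}.$$

This is the radius of the error set of [3]. Global nonlinear least squares over $\mathcal P_n$ has error at most $E_N(\theta,2\epsilon)$. No method has error below $E_N(\theta,\epsilon)/2$ for all the signals that could have produced the data $\hat f_\theta$.

**Definition 2.2 (Random signal).** Let $N\to\infty$ with $n/D\to\alpha\in(0,1/q)$. The nodes $X=(x_1,\dots,x_n)$ are independent, with a fixed law $\nu$ of bounded density. The amplitudes satisfy $1/A\le|a_j|\le A$ and, conditionally on $X$, have a joint density at most $N^{An}$. We put $\rho=q\alpha\nu$.

The condition on the amplitudes allows any pattern of signs and sizes in this range, after a polynomially small random perturbation. If $q\alpha>1$, there are more real unknowns than real data.

We write *w.h.p.* for "with probability tending to one". Constants $c,C>0$ do not depend on $N$. The symbol $o(\cdot)$ denotes deterministic bounds, uniform over competing signals. For a linear map $B$, the notation
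$$B=O_*(\tau)$$
means that $B$ is the sum of a map of norm at most $\tau e^{o(N)}$ and a map of rank $o(n)$. In particular $O_*(0)$ means rank $o(n)$.

**Definition 2.3 (Confluent Vandermonde matrix).** The map $J_X:\mathcal T_N\to\mathbb C^{qn}$ is $J_Xg=(g(x_j),\nabla g(x_j))_{j\le n}$.

By the Leibniz rule,
$$J_X(pg)=M_{p,X}J_Xg,\qquad \det M_{p,X}=\prod_jp(x_j)^q. \tag{1}$$
The matrix $M_{p,X}$ is block diagonal. Its norm is at most $N^C\|p\|_\infty$, and its $j$-th block has rank at most one if $p(x_j)=0$.

Next, let $\varphi_0(z)=\sum_i|\operatorname{Im}z_i|$ on $(\mathbb C/2\pi\mathbb Z)^d$. Let $\mathcal L$ be the class of plurisubharmonic (psh) functions $\varphi$ with $\varphi-\varphi_0$ bounded. In the coordinates $e^{\imath z_i}$ these are the bounded psh weights on $\mathcal O(2,\dots,2)$ over $(\mathbb P^1)^d$, and $\mathcal T_N$ is the space of sections of its $N$-th power. With $dd^c=\frac{\imath}{\pi}\partial\bar\partial$, the measure
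$$\mathrm{MA}(\varphi)=\frac{(dd^c\varphi)^d}{2^d\,d!}$$
has mass one, and $\mathrm{MA}(\varphi_0)=\mu_0$. We use the following published results.

* **(P1)** [12] The operator $\mathrm{MA}$ is continuous along bounded monotone sequences and obeys the comparison principle. For $\varphi,\psi\in\mathcal L$ we have $\mathrm{MA}(\max(\varphi,\psi))\ge1_{\varphi\ge\psi}\mathrm{MA}(\varphi)+1_{\varphi<\psi}\mathrm{MA}(\psi)$. If $\psi\le\varphi$ holds $\mathrm{MA}(\varphi)$-almost everywhere, it holds everywhere (domination).
* **(P2)** [22, Theorem 1.1] Every probability measure on $\mathbb T^d$ with bounded density equals $\mathrm{MA}(\varphi)$ for some $\varphi\in\mathcal L$, which is continuous and unique up to a constant. The same theorem on $\mathbb P^d$ represents a probability measure with bounded density on $[-1,1]^d$ as $(dd^cV)^d$, with $V$ psh on $\mathbb C^d$ and $V-\log(1+|z|)$ bounded.
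* **(P3)** [10] Let $\rho$ have bounded density on $\mathbb T^d$. If $\mathrm{MA}(\varphi)\ge a^d\rho$ and $\mathrm{MA}(\psi)\ge b^d\rho$, then $\mathrm{MA}((1-t)\varphi+t\psi)\ge((1-t)a+tb)^d\rho$ for $0\le t\le1$.
* **(P4)** [13] On a ball, suppose that a measure is dominated by $(dd^cv)^d$, where $v$ is bounded and psh with continuous boundary values. Then it is the Monge–Ampère measure of a bounded psh function with the same boundary values.
* **(P5)** [5, Theorem A] Let $u\in\mathcal L$ be continuous, with $\mathrm{MA}(u)$ carried by $\mathbb T^d$, and let $(e_i)$ be a basis of $\mathcal T_N$. The maximizers of $|\det[e_i(z_j)]|e^{-N\sum u(z_j)}$ over $(\mathbb T^d)^D$ equidistribute to $\mathrm{MA}(u)$. (By domination, $u$ is its own equilibrium weight.)

**Definition 2.4 (Resolution exponent).** For a nonzero measure $\rho$ on $\mathbb T^d$ with bounded density and mass less than one, put
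$$\gamma(\rho)=\inf\Big\{\sup_{\mathbb T^d}\varphi-\inf_{\mathbb T^d}\varphi:\ \varphi\in\mathcal L,\ \mathrm{MA}(\varphi)\ge\rho\Big\}.$$

For $d=1$ this is a constrained equilibrium problem of the kind introduced by Rakhmanov [18]. The next lemma is proved in Appendix A.

**Lemma 2.5.** *The set $\{\varphi\in\mathcal L:\varphi\le\varphi_0,\ \mathrm{MA}(\varphi)\ge\rho\}$ has a largest element $u_\rho$, which is continuous. Moreover:*

1. *$\mathrm{MA}(u_\rho)=\rho+\sigma$, where $\sigma\ge0$ has bounded density and is carried by $\{x\in\mathbb T^d:u_\rho(x)=0\}$.*
2. *$\min_{\mathbb T^d}u_\rho=-\gamma(\rho)$, and this minimum is attained on the support of $\rho$.*
3. *$\gamma(t\rho)\to\gamma(\rho)$ as $t\to1$.*

## 3. The reconstruction error at all noise levels

**Theorem 3.1.** *Let $\theta$ be the random signal of Definition 2.2, and let $\gamma=\gamma((d+1)\alpha\nu)$. For every $\zeta>0$, w.h.p.,*
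$$e^{-\zeta N}\min\{1,\epsilon e^{\gamma N}\}\ \le\ E_N(\theta,\epsilon)\ \le\ e^{\zeta N}\min\{1,\epsilon e^{\gamma N}\}\qquad\text{for all }\epsilon>0 .$$
*The lower bound also holds for the node error alone and for the amplitude error alone.*

So at noise level $\epsilon=e^{-bN}$, the error is exponentially small if and only if $b>\gamma$.

**Theorem 3.2.**

1. *$\gamma(\rho)=0$ if and only if $\rho\le\mu_0$.*
2. *Let $\nu$ be the image under $x\mapsto hx$ of a probability measure $\nu_1$ with bounded density on $[-1,1]^d$. Put $\lambda=2((d+1)!\,\alpha)^{1/d}$. There are $c,C$, depending only on $d$ and $\nu_1$, such that for $\lambda\le1$ and $h\le c\lambda$,*
$$|\gamma((d+1)\alpha\nu)-\lambda\log(\lambda/h)|\le C\lambda .$$

In part 2 the typical spacing is $\Delta=hn^{-1/d}$. Hence $\lambda N\sim((d+1)!\,n)^{1/d}$ and $\lambda/h\sim((d+1)!)^{1/d}\,\mathrm{SRF}$, which gives the formula in the Introduction.

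**Remark 3.3.** Theorem 3.1 does not determine subexponential factors. It concerns the information in the data and does not supply a fast algorithm. We make no claim about complex amplitudes, for which the count of real unknowns is different.

## 4. Singular values of confluent Vandermonde matrices

The matrix $J_X$ can be exponentially ill-conditioned. We show that a suitable weight removes this ill-conditioning in all but $o(n)$ directions.

Let $u=u_\rho$ and $w=Nu\le0$. Let $H_L$ be the space $\mathcal T_L$ with the norm $\|p\|_w=\|pe^{-w}\|_2\ge\|p\|_2$. On a cube of fixed size, the Markov and Nikolskii inequalities lose only powers of $N$ [6]. Since $u$ is uniformly continuous, it follows that
$$|\partial^\beta p(x)|\le e^{w(x)+o(N)}\|p\|_w\qquad(|\beta|\le2,\ p\in\mathcal T_L,\ L\le 3N). \tag{2}$$

Let $W$ multiply the $j$-th block of $\mathbb C^{qn}$ by $e^{-w(x_j)}$. Draw auxiliary points $y_1,\dots,y_{D-qn}$ independently from the normalized measure $\sigma$ of Lemma 2.5, so that $w(y_i)=0$. Define
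$$B:H_N\to\mathbb C^D,\qquad Bp=\big(WJ_Xp,\ p(y_1),\dots,p(y_{D-qn})\big).$$
By (2), $\|B\|\le e^{o(N)}$.

**Proposition 4.1.** *W.h.p., all but $o(n)$ singular values of $B$ are at least $e^{-o(N)}$. Consequently, the same holds for the $qn$ singular values of $WJ_X:H_N\to\mathbb C^{qn}$.*

*Proof.* **Step 1: values only.** This step estimates a mean energy in the sense of Berman [4]. Let $\mu=\rho+\sigma$. Let $(e_i)$ be an orthonormal basis of $H_N$, and put $V(z_1,\dots,z_D)=\det[e_i(z_j)]$ and
$$I(\mu_1,\dots,\mu_D)=\int\log|V|\,d\mu_1\cdots d\mu_D .$$
The function $|V|^2e^{-2\sum w(z_j)}$ has mean $D!\ge1$. By (P5), a maximizer $z^*$ equidistributes to $\mu$. Therefore
$$\log|V(z^*)|\ge\sum_jw(z_j^*)=D\int w\,d\mu+o(ND).$$

Fix $t\in(0,1)$. Partition the torus into cubes so small that Lemma B.1(iii) applies and $\bar\mu=\sum_Q\mu(Q)\mu_Q$ satisfies $\|\bar\mu-\mu\|_2\le t$. Put $\pi_Q=(1-t)\mu_Q+t\mu$. Lemma B.1(ii) and (iii) give
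$$\log|p(x)|\le\int\log|p|\,d\pi_Q+CtN\qquad(x\in Q,\ p\in\mathcal T_N),$$
with $C$ independent of $t$. Let $Q_j$ be the cube containing $z_j^*$. Applying this inequality in each variable of $V$ yields
$$\log|V(z^*)|\le I(\pi_{Q_1},\dots,\pi_{Q_D})+CtND .$$

Now draw $D$ independent cubes with probabilities $\mu(Q)$. After reordering, this list differs from $(Q_j)$ in $o(D)$ places on average. The function $I$ is symmetric, and each replacement changes it by at most $C_tN$, by Lemma B.1(ii). So at a cost of $o(ND)$ we may replace every $\pi_{Q_j}$ by $(1-t)\bar\mu+t\mu$. Replacing that measure by $\mu$ costs another $CtND$. Since $t$ is arbitrary, independent points $z_j$ with law $\mu$ satisfy
$$\mathbb E\log\big|\det[e^{-w(z_j)}e_i(z_j)]\big|\ge-o(ND). \tag{3}$$

**Step 2: trading $q$ values for one value and gradient.** Consider the map $S$ on $H_L$ whose rows, each weighted by $e^{-w}$, are:

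* the value and gradient at $i$ independent points of law $\nu$;
* the values at $j$ further such points;
* the values at the auxiliary points.

Put $\Omega_L(i,j)=\mathbb E\log\det(I+e^{2N}S^*S)$. This is nondecreasing in $L$. By (2), one row, or one dimension of the domain, contributes at most $3N$ to the logarithm.

Among $D$ samples from $\rho+\sigma$, the number coming from $\rho$ differs from $qn$ by $o(D)$ on average. So (3) gives, with $\ell=\lfloor\sqrt N\rfloor$,
$$\Omega_{N-\ell}(0,qn)\ge2ND-o(ND). \tag{4}$$

Given $S$, write $\|p\|_*^2=\|p\|_w^2+e^{2N}\|Sp\|^2$. Adding the weighted value at $x$ increases the logarithm of the determinant by
$$g_L(x)=\log\Big(1+e^{2N-2w(x)}\max_{p\in\mathcal T_L,\ \|p\|_*=1}|p(x)|^2\Big)\in[0,3N].$$
This gain can only decrease as more rows are added.

Adding the value and gradient at $x$ gains $\log\det(I_q+e^{2N}TT^*)$, where $T:(\mathcal T_L,\|\cdot\|_*)\to\mathbb C^q$ consists of the new rows. Let $p\in\mathcal T_{L-1}$ be extremal for $g_{L-1}(x)$. The $q$ polynomials $p(z)$ and $p(z)\sin(z_l-x_l)$, $1\le l\le d$, have $\|\cdot\|_*\le C$. Their images under $T$ form a triangular matrix with diagonal entries $e^{-w(x)}p(x)$. Since the gain is also nonnegative, it is at least $qg_{L-1}(x)-C$. Hence
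$$\Omega_L(i+1,j)-\Omega_L(i,j+q)\ge-q\,\mathbb E[g_L(x)-g_{L-1}(x)]-C,$$
where $x$ has law $\nu$ and $g_L$ refers to the configuration $(i,j)$.

Sum over $0\le i<n$ with $j=q(n-1-i)$, and average over $N-\ell<L\le N$. The right side telescopes in $L$, and we obtain
$$\Omega_N(n,0)\ge\Omega_{N-\ell}(0,qn)-3qnN/\ell-Cn\ge2ND-o(ND).$$

**Step 3.** We have $\Omega_N(n,0)=\mathbb E\sum_{i\le D}\log(1+e^{2N}\sigma_i(B)^2)$, and every term is at most $2N+o(N)$. So for each $t>0$, the expected number of singular values below $e^{-tN}$ is $o(D)$. Let $t\to0$ slowly and apply Markov's inequality. The claim for $WJ_X$ follows by restricting $B^*$ to the first $qn$ coordinates. ∎

**Remark 4.2.** Fix $c>0$. Suppose each value or derivative at $x_j$ is replaced by an average of the same quantity over points within $e^{-cN}$ of $x_j$. By (2), the weighted matrices change by at most $e^{-cN+o(N)}$ in norm. Proposition 4.1 therefore holds simultaneously for all such perturbations.

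The proof works along any sequence of pairs $(N,n)$ with $n/D\to\alpha$. We will apply it with bandwidths slightly smaller and slightly larger than $N$.

## 5. Global stability in the super-resolution regime

In this section we prove the upper bound of Theorem 3.1. Fix $\zeta>0$. By Lemma 2.5, there is $s\in(0,1/2)$ such that $\rho_-=(1-s)^{-d}\rho$ has mass less than one and $\gamma(\rho_-)\le\gamma+\zeta$. Put
$$N_-=\lfloor(1-s)N\rfloor,\qquad w=N_-u_{\rho_-},\qquad \eta=e^{-(\gamma+2\zeta)N},\qquad\delta=e^{-\zeta N/4}.$$
The spaces $H_L$ and the matrix $W$ now refer to this weight, so $\|W\|\le e^{(\gamma+\zeta)N}$. Proposition 4.1 applies on $H_{N_-}$. The remaining bandwidth $N-N_-$ is reserved for multiplication by polynomials.

### 5.1 Small subsets of the nodes

*Lagrange polynomials* for a finite set $Y$ are polynomials $\ell_y$, $y\in Y$, equal to one at $y$ and to zero on $Y\setminus\{y\}$.

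**Lemma 5.1.** *For every $\beta>0$ there is $\kappa>0$ such that, w.h.p., every $Y\subset X$ with $|Y|\le\kappa n$ has Lagrange polynomials in $\mathcal T_{\lfloor\beta N\rfloor}$ of supremum norm at most $e^{\beta N}$.*

*Proof.* For $m\le n$, put $k=k_m=\lceil m^{1/d}\rceil$ and $v(x)=(e^{\imath\langle\omega,x\rangle})_{\omega\in\mathcal G_k}$. Fix $m$ indices and reveal the corresponding nodes one at a time. Let $d_i$ be the distance of the $i$-th vector $v(x)$ from the span of the earlier ones.

Some $p\in\mathcal T_k$ with $\|p\|_2=1$ vanishes at the earlier nodes, and $d_i\ge|p(x)|$. By Lemma B.1(i), the conditional mean of $d_i^{-1/(4k)}$ is at most $C$. Hence
$$\mathbb P\Big(\prod_id_i\le t^{4km}\Big)\le(Ct)^m .$$
Take $t=t_m=c(m/n)^2$ with $c$ small. The union bound over all subsets is at most $\sum_{m=1}^n(m/2n)^m\to0$.

The product of the $d_i$ equals the product of the singular values, each of which is at most $N^C$. So w.h.p., for every $m$ and every $m$ nodes, at most $m/4$ singular values of the matrix with columns $v(x)$ lie below $\tau_m=t_m^{16k_m}N^{-C}$.

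Let $g=\sum_jb_j\delta_{y_j}$ be supported on $Y$, ordered so that $|b_1|\ge|b_2|\ge\cdots$, with $b_j=0$ for $j>|Y|$. For $m\le|Y|$, the Toeplitz matrix $\sum_jb_jv(y_j)v(y_j)^*$ has norm at most $N^C\|g\|_{2k_m}$. The sum of its first $m$ terms has at least $m/2$ singular values of size at least $\tau_m^2|b_m|$. Put $m^+=m+\lceil m/2\rceil$. The terms with $m<j<m^+$ have total rank less than $m/2$. Weyl's inequality gives
$$\tau_m^2|b_m|\le N^C\big(\|g\|_{2k_m}+|b_{m^+}|\big).$$

Iterate from $m=1$ until the index exceeds $|Y|$. There are $O(\log N)$ steps. Along them $m$ grows geometrically, so $\sum k_m\log(1/t_m)\le C\kappa^{1/d}\log(1/\kappa)N$. For small $\kappa$ we get $|b_1|\le e^{\beta N/2}\|g\|_{\lfloor\beta N\rfloor}$. Duality gives the Lagrange polynomials. ∎

Such subsets can be recovered by a Prony-type argument.

**Lemma 5.2.** *Let $\Lambda=e^{\beta N}$ and $2k+1\le N$. Let $\vartheta\in\mathcal P_m$, $m\le n$, have amplitudes of modulus at least $1/A$. Suppose that its node set $Y$ has Lagrange polynomials in $\mathcal T_k$ bounded by $\Lambda$. Then for large $N$ and all $\vartheta'\in\mathcal P_m$,*
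$$\operatorname{dist}(\vartheta,\vartheta')\le\Lambda^C\|f_\vartheta-f_{\vartheta'}\|_N,$$
*where $C$ is an absolute constant.*

*Proof.* Write $\epsilon_0$ for the norm on the right. Since distances are bounded, we may assume that $\epsilon_0$ is below a fixed negative power of $\Lambda$.

Let $U,U'$ be the two Vandermonde matrices of bandwidth $k$. The Toeplitz matrices $U\operatorname{diag}(a)U^*$ and $U'\operatorname{diag}(a')U'^*$ differ by at most $\Lambda\epsilon_0$. The $m$-th singular value of the first is at least $\Lambda^{-C}$. Hence $\sigma_m(U')\ge\Lambda^{-C}$, and the node set $Y'$ of $\vartheta'$ has Lagrange polynomials bounded by $\Lambda^C$.

For $y\in Y\setminus Y'$, Lemma B.2 gives $p$ vanishing on $Y'$ with $p(y)=1$. Testing $f_\vartheta-f_{\vartheta'}$ on $p\ell_y$ shows that $\operatorname{dist}(y,Y')\le\Lambda^C\epsilon_0$. By Bernstein's inequality, $Y$ is $\Lambda^{-2}$-separated, so this matches $Y$ and $Y'$ bijectively. Testing on $\ell_y$ now bounds the amplitude errors. ∎

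### 5.2 A tangency condition

We say that $\theta'$ *misses* $x_j$ if it has no node within distance $\delta$ of $x_j$. The next lemma is the only place where the amplitudes need to be random.

**Lemma 5.3.** *W.h.p., the following holds for every $F\subset\{1,\dots,n\}$. Suppose that some member of $\mathcal P_n$ has data within $\eta$ of $f_\theta$ and misses every $x_j$ with $j\in F$. Then there are a list $X'$ of $n$ nodes and a matrix $\Phi$ with $\|\Phi\|\le e^{o(N)}$ such that $\operatorname{dist}(x_j,X')\ge\delta N^{-C}$ for $j\in F$, and*
$$J_X=\Phi J_{X'}+O_*(\eta)\quad\text{on }(\mathcal T_N,\|\cdot\|_2). \tag{5}$$

*Proof.* Embed $(\mathbb R\times\mathbb T^d)^n$ in Euclidean space by $\iota(\theta')=(a',\cos x',\sin x')$. Put $\chi(x)=\sum_l(1-\cos x_l)$, which is comparable to $\|x\|^2$. For a vector $b$ with $|b|\le1$, define
$$\Psi_F(\theta,\theta')=\eta^{-2}\|f_\theta-f_{\theta'}\|_N^2+|a'|^2+\sum_{j\in F}\sum_{i\le n}\frac{\delta^2}{\chi(x_j-x_i')}+\langle b,\iota(\theta')\rangle .$$
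On the open set where it is finite, $\Psi_F(\theta,\cdot)$ is proper and bounded below. By the theorems of Sard and Fubini, we can fix $b$ so that for almost every $\theta$ all its critical points are nondegenerate.

Under the hypothesis of the lemma, the minimum is less than $N^C$. At a minimizer, each of the first three terms is then at most $N^C$. In particular, its nodes $X'$ satisfy the required distance bound.

Let $\Sigma_F$ be the set of pairs $(\theta,\theta')$ in which $\theta'$ is a nondegenerate critical point with $\Psi_F<N^C$. Locally, $\Sigma_F$ is the graph of a smooth map $\theta'(\theta)$. Express the data in a real orthonormal basis of $\mathcal T_N$, and consider
$$G=\big(\eta^{-1}(f_\theta-f_{\theta'}),\ \iota(\theta')\big)$$
on $\Sigma_F$. It has $O(n)$ real components, all bounded by $N^C$. Let $dG$ be its total derivative in $\theta$.

Put $r=\lceil n/\sqrt N\rceil$. Choose $r$ coordinates $\theta_I$ and $r$ components $G_K$, and freeze the other coordinates of $\theta$. A point of $\Sigma_F$ where $G_K=y$ and $\det(dG)_{K,I}\ne0$ is a nondegenerate solution $(\theta_I,\theta')$ of the square system
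$$\nabla_{\theta'}\Psi_F=0,\qquad G_K=y .$$
In the variables $a$ and $e^{\imath x}$, after clearing denominators, these are $O(n)$ polynomial equations of degree at most $N^C$. By Bézout's theorem there are at most $e^{Cn\log N}$ such solutions. The area formula gives
$$\int\sum_{\theta':\,(\theta,\theta')\in\Sigma_F}|\det(dG)_{K,I}|\,d\theta_I\le(2N^C)^re^{Cn\log N}.$$

Integrate over the frozen coordinates, use that $\theta$ has density at most $e^{Cn\log N}$, and sum over the $e^{O(n)}$ choices of $F,I,K$. By Markov's inequality, w.h.p. the absolute values of all these minors, at all points above $\theta$, sum to at most $e^{Cn\log N}$. At every such point,
$$\sigma_r(dG)\le\big\|\textstyle\bigwedge^rdG\big\|^{1/r}\le e^{C\sqrt N\log N}.$$

Thus $dG=O_*(1)$ at the minimizer. With $S=d\theta'/d\theta$, this says that $S=O_*(1)$ and $df_\theta-df_{\theta'}S=O_*(\eta)$. We may discard the low-rank part of $S$. The transpose of $df_\theta$ is $J_X$ with the gradient rows at $x_j$ multiplied by $a_j$, and likewise for $\theta'$. Since $|a_j|\ge1/A$ and $|a'_j|\le N^C$, transposing gives (5). ∎

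### 5.3 Few nodes can be missed

**Proposition 5.4.** *For every $c_0>0$, w.h.p., every $\theta'\in\mathcal P_n$ with $\|f_\theta-f_{\theta'}\|_N\le\eta$ misses at most $c_0n$ nodes.*

*Proof.* Suppose not, and take $X'$ and $\Phi$ from Lemma 5.3. Call a true node *far* if its distance from $X'$ is at least $\delta N^{-C}$. There are at least $c_0n$ far nodes.

**Step 1: a polynomial that distinguishes $X$ from $X'$.** By Lemma B.3, the balls of radius $N^{-3}$ about the true nodes are disjoint. The ball of each node that is not far contains a member of $X'$. Since $X'$ has only $n$ members, at least half of the far nodes have at most one member of $X'$ in their ball.

Put $k=N-N_--1$. By Lemma B.3, we can select among these nodes a set $Y$ of size $m\ge cn$ with separation at least $C_d/k$. For a suitable dimensional constant $C_d$, such a set has Lagrange polynomials in $\mathcal T_k$ bounded by $N^C$ [15, Theorem 2.3].

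Consider the space of polynomials in $\mathcal T_{k+1}$ that vanish on $Y$. By Lemma B.2, evaluation at $x_i'$ has norm at least $N^{-C}\operatorname{dist}(x_i',Y)$ on this space. A normalized Gaussian element $p$ of the space therefore satisfies, with positive probability,
$$\|p\|_\infty\le1,\qquad |p(x_i')|\ge N^{-C}\operatorname{dist}(x_i',Y)\quad\text{for all }i .$$
At most $m$ of these distances are below $N^{-3}$, and none is below $\delta N^{-C}$. Put $M=M_{p,X}$ and $M'=M_{p,X'}$. By (1) and $q\le2d$,
$$\dim\ker M\ge dm,\qquad|\det M'|\ge N^{-Cn}\delta^{qm}\ge e^{-\zeta Ndm/2-o(Nn)}. \tag{6}$$

**Step 2: $M$ and $M'$ are almost similar.** Write $\hat J=WJ_X$ and $J'=J_{X'}$, both on $H_N$, and put $\tau=e^{-\zeta N}$. By (5) and the bound on $W$,
$$\hat J=W\Phi J'+O_*(\tau). \tag{7}$$
Proposition 4.1 gives a truncated pseudoinverse $R:\mathbb C^{qn}\to H_{N_-}$ with $\|R\|\le e^{o(N)}$ and $\hat JR=I+O_*(0)$.

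Let $\Pi$ be the orthogonal projection of $H_N$ onto $(\ker J')^\perp$. Then $J'=J'\Pi$ and $\operatorname{rank}\Pi\le qn$. From (7),
$$\hat J\Pi=\hat J+O_*(\tau),\qquad \hat J\Pi R=I+O_*(\tau). \tag{8}$$
Since $\|\hat J\|\le e^{o(N)}$, the map $\Pi R$ has $qn-o(n)$ singular values of size at least $e^{-o(N)}$. These account for all but $o(n)$ dimensions of the range of $\Pi$. So there is $R'$ with $\|R'\|\le e^{o(N)}$ and $\Pi=\Pi RR'+O_*(0)$.

Let $P:H_{N_-}\to H_N$ be multiplication by $p$, and put $\tilde M=R'PR$. Then
$$\Pi PR=\Pi R\tilde M+O_*(0).$$
Applying $\hat J$ to this identity, and using (1) and (8), gives $\tilde M=M+O_*(\tau)$. Applying $J'$ instead gives
$$M'\Gamma=\Gamma\tilde M+O_*(0),\qquad\Gamma:=J'R .$$

We have $\|\Gamma\|\le e^{o(N)}$, and $W\Phi\Gamma=I+O_*(\tau)$ by (7). After changing $\Gamma$ by a matrix of rank $o(n)$, we may thus assume that $\|\Gamma^{\pm1}\|\le e^{CN}$. Then
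$$\Gamma^{-1}M'\Gamma=M+O_*(\tau),\qquad\|\Gamma^{-1}M'\Gamma\|\le e^{CN}.$$

**Step 3: the determinant.** By Weyl's inequality, all but $o(n)$ singular values of $\Gamma^{-1}M'\Gamma$ are at most $N^C$, and at least $dm-o(n)$ of them are at most $\tau e^{o(N)}$. The exceptional ones are at most $e^{CN}$. Therefore
$$|\det M'|\le e^{-\zeta Ndm+o(Nn)} .$$
Since $m\ge cn$, this contradicts (6) for large $N$. ∎

### 5.4 Proof of the upper bound in Theorem 3.1

Choose $\beta\in(0,s/3)$ and put $\Lambda=e^{\beta N}$. The exponents in the powers $\Lambda^C$ below are absolute, so we may take $\beta$ small enough that all these powers are at most $e^{\zeta N/10}$. Take $\kappa$ from Lemma 5.1, and apply Proposition 5.4 with $c_0=\kappa/5$.

Let $\theta'\in\mathcal P_n$ satisfy $\epsilon_0:=\|f_\theta-f_{\theta'}\|_N\le\eta$, and let $F$ index the missed nodes. Since the true nodes are $2N^{-3}$-separated, we can relabel $\theta'$ so that $h_j=x_j'-x_j$ has norm at most $\delta$ for $j\notin F$. For these indices put
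$$e_j=|a_j'-a_j|+\|h_j\| .$$

Let $Y$ consist of $\lfloor\kappa n\rfloor$ indices: all of $F$, together with the indices having the largest $e_j$. Put $e_*=\min_{j\in Y\setminus F}e_j$. The parts of the two signals indexed by $Y$ have data differing by at most $\epsilon_0+N^Ce_*$. Lemma 5.2, applied to these parts, gives
$$\operatorname{dist}(\theta,\theta')\le\Lambda^C(\epsilon_0+e_*). \tag{9}$$
It remains to bound $e_*$, which we may assume is positive. The idea is that one small difference of signals produces many small combinations of the rows of a confluent Vandermonde matrix.

Let $\tilde J$ be obtained from $J_X$ by replacing $\nabla g(x_j)$ with $\int_0^1\nabla g(x_j+th_j)\,dt$ for $j\notin F$. Let $\ell_j$ be the Lagrange polynomials of the true nodes indexed by $Y$. Consider the polynomials
$$p=\sum_{j\in Y\setminus F}b_j\ell_j^2\qquad\text{with }p(x_i')=0\text{ for all }i\in F .$$
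They form a space of dimension at least $\lfloor\kappa n\rfloor-2|F|\ge\kappa n/2$, and they vanish at the missed nodes. For $g\in\mathcal T_{N_-}$ we therefore have the exact identity
$$(f_{\theta'}-f_\theta)(pg)=\xi(p)\cdot\tilde Jg,$$
where $\xi_i(p)=0$ for $i\in F$, and otherwise
$$\xi_i(p)=\big(a_i'p(x_i')-a_ip(x_i),\ a_i'p(x_i')h_i\big).$$

Let $i,j\in Y\setminus F$ be distinct. The formula gives $\|a_ih_i\|\le2|\xi_i(\ell_i^2)|$, and Bernstein's inequality gives $|\ell_i^2(x_i')-1|\le\Lambda^C\|h_i\|$. Also $\ell_j^2$ has a double zero at $x_i$. Hence
$$|\xi_i(\ell_i^2)|\ge\Lambda^{-C}e_i,\qquad|\xi_i(\ell_j^2)|\le\Lambda^C\|h_i\|^2\le\Lambda^C\delta e_i .$$
Taking $i$ with $|b_i|$ maximal, we find $|\xi(p)|\ge\Lambda^{-C}e_*\|b\|_\infty$. In particular, the vectors $\xi(p)$ fill a space of dimension at least $\kappa n/2$.

By Remark 4.2 and the bound on $W$, all but $o(n)$ singular values of $\tilde J$ on $(\mathcal T_{N_-},\|\cdot\|_2)$ are at least $e^{-(\gamma+\zeta)N-o(N)}$. So some nonzero $p$ in our space satisfies
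$$e^{-(\gamma+\zeta)N-o(N)}|\xi(p)|\le\|\xi(p)\cdot\tilde J\|_{N_-}\le\|p\|_\infty\,\epsilon_0\le\Lambda^C\|b\|_\infty\,\epsilon_0 .$$
This bounds $e_*$, and (9) gives $\operatorname{dist}(\theta,\theta')\le e^{(\gamma+2\zeta)N}\epsilon_0$.

If instead $\epsilon_0>\eta$, the same inequality holds up to a constant, because distances in $\mathcal P_n$ are bounded. Since $\zeta$ is arbitrary, the upper bound follows. ∎

## 6. Tightness of the error bound

A small singular value of the Jacobian would give a lower bound only for very small $\epsilon$. To cover all noise levels, we construct a curve of signals along which the data hardly change.

Fix $\zeta>0$. For small $s>0$ put
$$N_+=\lceil(1+s)N\rceil,\qquad \rho_+=(1+s)^{-d}\rho,\qquad w=N_+u_{\rho_+}.$$
By Lemma 2.5 we can choose $s$ so that $w_{\min}:=\min w\le-(\gamma-\zeta)N$.

**Lemma 6.1.** *There is $\kappa\in(0,s)$ such that, for large $N$,*
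$$\|pg\|_w\ge e^{-\zeta N/2}\|p\|_w\|g\|_\infty\qquad(p\in\mathcal T_N,\ g\in\mathcal T_{\lfloor\kappa N\rfloor}).$$

*Proof.* Normalize so that $\|g\|_\infty=1$ and $|p|e^{-w}$ has maximum one, attained at $x_0$. Then $\|p\|_w\le1$ and $\|p\|_\infty\le1$. Given $t\in(0,1/2)$, take a cube $Q\ni x_0$ to which Lemma B.1(iii) applies and on which $w$ varies by at most $tN$. Its size does not depend on $N$. Lemma B.1 gives
$$\int(\log|p|-w)\,d\mu_Q\ge-CtN,\qquad\int\log|g|\,d\mu_Q\ge-C_t\kappa N .$$
Add these inequalities and apply Jensen's inequality. Then choose $t$, and afterwards $\kappa$, small enough. ∎

*Proof of the lower bound in Theorem 3.1.* By Lemma 2.5, w.h.p. some node $x_{j_0}$ satisfies $w(x_{j_0})\le w_{\min}+\zeta N$.

Let $\theta'$ be any signal whose coordinates are within $e^{-\zeta N}$ of those of $\theta$. Form the matrix $B$ of Section 4 with bandwidth $N_+$. Move its nodes from $X$ to $X'$, delete the rows of node $j_0$, and call the result $B'$. By Remark 4.2, $B'$ is bounded below by $e^{-o(N)}$ on a subspace of $H_{N_+}$ of codimension $o(n)$.

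For nonzero $p\in\mathcal T_N$, the space $p\,\mathcal T_{\lfloor\kappa N\rfloor}$ has dimension at least $cn$. It therefore contains a nonzero $pg$ with
$$\|pg\|_w\le e^{o(N)}\|B'(pg)\|\le e^{o(N)}\|g\|_\infty\|B'p\| .$$
Lemma 6.1 now gives $\|p\|_w\le e^{\zeta N}\|B'p\|$ for *every* $p\in\mathcal T_N$.

Let $J''$ be $J_{X'}$ without the rows of node $j_0$. Let $\ell(p)$ be the value of $p$ at $x_{j_0}'$, or one of its partial derivatives there. The auxiliary rows of $B'$ are unweighted, so (2) yields
$$|\ell(p)|\le e^{w_{\min}+2\zeta N+o(N)}\|B'p\|\le e^{3\zeta N}\|J''p\|+e^{-(\gamma-4\zeta)N}\|p\|_2 .$$
Apply the Hahn–Banach theorem on the real polynomials. It gives a real vector $\xi$ with $|\xi|\le e^{3\zeta N}$ and $\|\ell-\xi\cdot J''\|_N\le e^{-(\gamma-4\zeta)N}$.

Now single out either the amplitude or one position coordinate of source $j_0$. The amplitudes are bounded away from zero. So at every such $\theta'$ there is a tangent vector $v$, with the chosen coordinate equal to one, such that
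$$e^{-8\zeta N}|v|^2+e^{2(\gamma-5\zeta)N}\|df_{\theta'}v\|_N^2\le1 .$$
Let $v(\theta')$ minimize this positive definite quadratic form under the same constraint. It is a smooth vector field.

Its integral curve $\theta_t$ from $\theta$ stays in the allowed neighborhood for $0\le t\le e^{-6\zeta N}$. Along it the chosen coordinate changes by exactly $t$, while
$$\|f_{\theta_t}-f_\theta\|_N\le te^{-(\gamma-5\zeta)N}.$$
The nodes are $2N^{-3}$-separated, so the identity is the optimal matching and $\operatorname{dist}(\theta,\theta_t)\ge t$. Take $t=e^{-6\zeta N}\min\{1,\epsilon e^{\gamma N}\}$. Since $\zeta$ is arbitrary, this completes the proof of Theorem 3.1. ∎

## 7. The exponent in the single cluster limit

*Proof of Theorem 3.2.* If $\rho\le\mu_0$, then $\varphi_0$ is admissible in Definition 2.4, so $\gamma(\rho)=0$. Conversely, if $\gamma(\rho)=0$, then $u_\rho$ vanishes on $\mathbb T^d$. Domination gives $u_\rho=\varphi_0$, and so $\rho\le\mu_0$. This proves part 1.

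*Lower bound in part 2.* Let $k$ be maximal with $\binom{k-1+d}{d}<qn$, so that $k\sim\lambda N$. Regard the nodes as points of $[-h,h]^d$. Some unit tangent vector $v$ makes $df_\theta v$ annihilate all algebraic polynomials of degree less than $k$. Taylor's formula for $e^{\imath\langle\omega,x\rangle}$ gives
$$\|df_\theta v\|_N\le N^C\frac{(dNh)^{k-1}}{(k-1)!}.$$
Letting $\epsilon\to0$ in the upper bound of Theorem 3.1, we see that the left side is at least $e^{-\gamma N-o(N)}$ w.h.p. Stirling's formula gives $\gamma\ge\lambda\log(\lambda/(edh))$.

*Upper bound in part 2.* Let $V$ be the potential of $\nu_1$ from (P2), and let $L=\lfloor1/\lambda\rfloor$. On $\mathbb C^d$ define the psh function
$$\psi(z)=\lambda V(z/h)+2\lambda\sum_i\log|\operatorname{sinc}(Lz_i/2)|-\lambda\log(\lambda/h)-C_1\lambda .$$
We have $|\operatorname{sinc}\xi|\le Ce^{|\operatorname{Im}\xi|}/(1+|\xi|)$ and $1+|z|/h\le(\lambda/h)(1+|z|/\lambda)$. So for a suitable $C_1$,
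$$\psi(z)\le\varphi_0(z)-\lambda\log(1+|z|/\lambda). \tag{10}$$

On the polydisc $Z=\{\max_i|z_i|<2h\}$ the sinc factors are close to one. There $\psi\ge-\lambda\log(\lambda/h)-C\lambda$, and
$$\mathrm{MA}(\psi)=\frac{\lambda^d}{2^dd!}\,\nu=(d+1)\alpha\nu .$$
For $z\in Z$ and nonzero $l\in2\pi\mathbb Z^d$, the product of the sinc factors at $z+l$ has modulus at most $Ch/|l|$. Hence $\psi(z+l)\le\psi(z)+\lambda\log(Ch)<\psi(z)$ if $c$ is small.

Put $t=\lambda\log(\lambda/h)+C_2\lambda$ with $C_2$ large, and set
$$\varphi(z)=\max\Big\{\varphi_0(z)-t,\ \sup_{l\in2\pi\mathbb Z^d}\psi(z+l)\Big\}.$$
By (10), this is locally a finite maximum, and $\varphi_0-t\le\varphi\le\varphi_0$. It is periodic and equals $\psi$ on $Z$. So it is admissible in Definition 2.4, and $\gamma\le t$. ∎

## Appendix A. The obstacle problem

*Proof of Lemma 2.5.* Call the set in the lemma $\mathcal S$. It contains a continuous function $\psi$, obtained from (P2) for the normalization of $\rho$ by subtracting a constant. By (P1), $\mathcal S$ is closed under maxima. Choquet's lemma and monotone convergence then show that its regularized upper envelope $u$ belongs to $\mathcal S$.

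We claim that $\mathrm{MA}(u)=\rho$ on the open set $\{u<\varphi_0\}$. Take a small ball $Z$ with $\sup_{\bar Z}u<\inf_{\bar Z}\varphi_0$, and continuous functions $g_k\downarrow u$ on $\partial Z$. Adding to $\psi$ a continuous psh function with boundary values $g_k-\psi$ gives a subsolution. So (P4) provides $v_k$ with $\mathrm{MA}(v_k)=\rho$ in $Z$ and boundary values $g_k$.

By comparison, $v_k$ decreases to some $v\ge u$ with $\mathrm{MA}(v)=\rho$. The function equal to $v$ in $Z$ and to $u$ elsewhere is psh and at most $\varphi_0$. It lies in $\mathcal S$, because $\rho(\partial Z)=0$. Maximality gives $v=u$, which proves the claim.

On $\{u=\varphi_0\}$, (P1) gives $\mathrm{MA}(u)\le\mu_0$. This proves part 1, and continuity of $u$ follows from (P2).

The measure $\mathrm{MA}(u)$ is carried by $\operatorname{supp}\rho$ and the zeros of $u$ on $\mathbb T^d$. Domination therefore gives $u\ge\varphi_0+\min_{\operatorname{supp}\rho}u$. If $\varphi$ is admissible in Definition 2.4, domination also shows that $\varphi-\sup_{\mathbb T^d}\varphi\in\mathcal S$, so this function is at most $u$. Since $\sigma\ne0$, we have $\max_{\mathbb T^d}u=0$. Part 2 follows.

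By (P3), $t\mapsto u_{t^d\rho}(x)$ is concave. It is bounded for $t$ near $1$, uniformly in $x\in\mathbb T^d$. Hence it is uniformly Lipschitz near $1$, which proves part 3. ∎

## Appendix B. Auxiliary lemmas

**Lemma B.1.** *Let $0\ne p\in\mathcal T_k$ with $k\ge1$. The constants $C$ below depend only on $d$.*

*(i) $\int(\|p\|_\infty/|p|)^{1/(4k)}\,d\mu_0\le C$.*

*(ii) For probability measures $\mu,\mu'$ with square integrable densities,*
$$\int\log|p|\,d\mu\ge\log\|p\|_\infty-Ck\|\mu\|_2,\qquad\Big|\int\log|p|\,d(\mu-\mu')\Big|\le Ck\|\mu-\mu'\|_2 .$$

*(iii) For $t\in(0,1)$ there is $r(t)>0$ such that, for every cube $Q$ of side at most $r(t)$ and every $x\in Q$,*
$$\log|p(x)|\le(1-t)\int\log|p|\,d\mu_Q+t\log\|p\|_\infty+2dtk .$$

*Proof.* For $d=1$ write $|p(x)|=c\prod_i|e^{\imath x}-z_i|$, with at most $2k$ factors. Then $\|p\|_\infty\le c\prod_i(1+|z_i|)$. The integral of $((1+|z|)/|e^{\imath x}-z|)^{1/2}$ is bounded uniformly in $z\in\mathbb C$, so Hölder's inequality gives (i). For general $d$, integrate one variable at a time, comparing with a point where $|p|$ is maximal.

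By (i), $\|\log(|p|/\|p\|_\infty)\|_2\le Ck$. The Cauchy–Schwarz inequality gives (ii).

For (iii), let $I$ be an arc of length $r$, and put $g(x)=\log(|e^{\imath x}-z|/\max(1,|z|))$. This function has mean zero on the circle and is at most $\log2$. If $z$ is at distance at least $\sqrt r$ from the arc, then $g$ varies by at most $\sqrt r$ on $I$. Otherwise $\int g\,d\mu_I\le\log(2\sqrt r)$, while $\sup_Ig-\int g\,d\mu_I$ is bounded by an absolute constant.

In both cases, $\sup_Ig\le(1-t_1)\int g\,d\mu_I+t_1$ once $r$ is small in terms of $t_1$. Summing over the factors gives, for $d=1$,
$$\log|p(x)|\le\int\log|p|\,d\big((1-t_1)\mu_I+t_1\mu_0\big)+2t_1k .$$
Apply this in each variable with $(1-t_1)^d=1-t$. The resulting product measure is $(1-t)\mu_Q$ plus a positive measure of mass $t$. On the latter, bound $|p|$ by $\|p\|_\infty$. ∎

**Lemma B.2.** *Suppose that $Y$ has Lagrange polynomials in $\mathcal T_k$ bounded by $\Lambda$, and let $x\notin Y$. There is $p\in\mathcal T_{k+1}$ vanishing on $Y$, with $p(x)=1$ and $\|p\|_\infty\le C|Y|\Lambda/\operatorname{dist}(x,Y)$.*

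*Proof.* For each $y\in Y$, use a coordinate in which $x$ and $y$ differ most to form $h_y\in\mathcal T_1$ with $h_y(x)=0$, $h_y(y)=1$ and $\|h_y\|_\infty\le\pi/\|x-y\|$. Take $p=1-\sum_yh_y\ell_y$. ∎

**Lemma B.3.** *W.h.p., all distances between nodes exceed $2N^{-3}$. For fixed $K,c_0>0$ there is $c>0$ such that, w.h.p., every set of at least $c_0n$ nodes contains at least $cn$ nodes with mutual distances above $K/N$.*

*Proof.* The first claim fails with probability $O(n^2N^{-3d})=o(1)$. The number of pairs at distance at most $K/N$ has mean and variance $O(n)$, so it is $O(n)$ w.h.p. Apply Turán's theorem to the graph formed by these pairs. ∎
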